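\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\al}{\alpha}
\newcommand{\off}{\mathrm{off}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Haar typicality and Page's law for eigenvectors of the spherical tensor model at regular energies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the eigenvectors of
$$M=\sum_{\al=1}^m\tau_\al Y_\al Y_\al^*,\qquad Y_\al=y_\al^{(1)}\otimes\dots\otimes y_\al^{(k)},$$
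where $k\ge2$ is fixed, the factors are independent and uniform on the unit sphere of $\R^n$ or $\C^n$, $N=n^k$, $m=O(N)$, and the weights $\tau_\al\ge0$ are bounded. We prove that, for some $b>0$, a given $1$-Lipschitz function is with high probability within $N^{-b}$ of its Haar mean at all eigenvectors with regular energies simultaneously. The same holds for almost eigenvectors of polynomial accuracy, and for frames of up to $N^b$ of them. For unit weights and $m\ge N$ every energy is regular. In that case any $N^b$ eigenvectors can be coupled with a Haar frame at vanishing Euclidean distance, and for $k=2$ every eigenvector has, with high probability, entanglement entropy $\log n-\frac12+o(1)$.
\end{abstract}

\section{Introduction: Model and Main Results}

Fix $k\ge2$, let $\F$ be $\R$ or $\C$, and put $N=n^k$. The object of this paper is the $N\times N$ matrix
\begin{equation}\label{M}
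M=\sum_{\al=1}^m\tau_\al Y_\al Y_\al^*,\qquad Y_\al=y_\al^{(1)}\otimes\dots\otimes y_\al^{(k)},
\end{equation}
where $\tau_\al\ge0$ are deterministic and $y_\al^{(i)}$ are independent unit vectors in $\F^n$. In the basic case, the spherical model, they are uniformly distributed. Up to normalization, $M$ is a mixture of random product states.

For $\Im z>0$, let $f=f(z)$ be the unique solution with $\Im f>0$ of
\begin{equation}\label{f}
z=-\frac1f+\frac1N\sum_{\al=1}^m\frac{\tau_\al}{1+\tau_\al f}.
\end{equation}
It is the Stieltjes transform of a probability measure on $[0,\infty)$, the Marchenko--Pastur law with weights $\tau_\al$ (see \cite{SB}). This law describes the eigenvalues of $M$ when $m$ is proportional to $N$ \cite{AHH,Ly}. For $k=2$, Lytova \cite{Ly} proved a central limit theorem for linear eigenvalue statistics on the scale $\sqrt n$. In the spherical model its limit degenerates. Dembczak-Ko{\l}odziejczyk and Lytova \cite{DKL} showed that the resolvent traces then have bounded variance, and Dembczak-Ko{\l}odziejczyk \cite{DK} proved that they are asymptotically Gaussian for large $\Im z$.

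The cancellation in \cite{DKL,DK} reflects a property of eigenvectors. For $K\subset[k]=\{1,\dots,k\}$, let $A_K$ be the partial trace of a matrix $A$ over the factors outside $K$. For a unit vector $u$ put
$$\rho_K(u)=(uu^*)_K,\qquad \mathcal S_K(u)=-\Tr\rho_K(u)\log\rho_K(u).$$
These are the reduced density matrix and the entanglement entropy of $u$. The square roots of the eigenvalues of $\rho_K(u)$ are its Schmidt coefficients. A key estimate in \cite{DKL,DK} says that the partial trace of the resolvent, $\sum_j(\lambda_j-z)^{-1}\rho_{\{1\}}(u_j)$, is nearly scalar. It concerns an average over a macroscopic number of eigenvectors, and it leads one to ask what a single eigenvector looks like.

For $k=2$, a uniformly distributed unit vector has entropy $\log n-\frac12+o(1)$; this is Page's law \cite{Page}. Symmetry does not decide whether the eigenvectors of $M$ obey it. The spherical model is invariant under rotations of the separate factors, and these preserve the Schmidt coefficients. Moreover, $M$ depends on only $O(nN)$ parameters, far fewer than a Wishart matrix of the same size.

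The question whether eigenvectors of sample covariance matrices are asymptotically Haar distributed goes back to Silverstein \cite{Si}. For matrices with independent entries, a bounded number of projections of eigenvectors are known to be asymptotically Gaussian under various assumptions \cite{KY,TV,BY,BKYY}. Such statements do not determine a nonlinear function of all $N$ coordinates, such as $\mathcal S_K$. For columns with dependent coordinates, the anisotropic local laws of \cite{FMPW,MM,MYZ} give delocalization. They require that $NY^*AY$ be at most $N^{o(1)}$ times the Hilbert--Schmidt norm of a traceless matrix $A$. Tensor products violate this: for $A=(e_1e_1^*-e_2e_2^*)\otimes I$ the two quantities are of orders $N/n$ and $(N/n)^{1/2}$. The closest result in spirit is that of Backhausz and Szegedy \cite{BS}, who showed that every almost eigenvector of a random regular graph has a nearly Gaussian, possibly degenerate, entry distribution.

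We prove that eigenvectors of (\ref{M}) agree with Haar vectors on every Lipschitz test. Only one of the factors has to be spherical.

\medskip\noindent
\textbf{Condition A.} There is a constant $T\ge2$ such that

(i) $m\le TN$ and $0\le\tau_\al\le T$;

(ii) each $y^{(k)}_\al$ is uniform on the unit sphere of $\F^n$, and each of the unit vectors $y=y_\al^{(i)}$ satisfies $\E yy^*=I/n$ and
\begin{equation}\label{HW}
\|n\,y^*Ay-\Tr A\|_{L^p}\le Tp\,\|A\|_2,\qquad p\ge2,\quad A\in\C^{n\times n}.
\end{equation}

\noindent
Here $\|\cdot\|_2$ is the Hilbert--Schmidt norm. By hypercontractivity, (\ref{HW}) holds for normalized vectors of independent signs. It also holds for uniform vectors: if $y=\gamma/|\gamma|$ with $\gamma$ standard Gaussian and $\Tr A=0$, then $n\,y^*Ay=\E(\gamma^*A\gamma\,|\,y)$.

Fix $L\ge1$. We call an energy $\lambda\in\R$ \emph{regular} if, for all $z=\lambda+i\eta$ with $0<\eta\le1$,
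\begin{equation}\label{reg}
|f(z)|\le L\eta^{-1/2}\qquad\text{and}\qquad |f(z)|\le L\min_\al|1+\tau_\al f(z)|.
\end{equation}
Fix $a>0$. An \emph{almost eigenvector} is a unit vector $u\in\F^N$ such that $|(M-\lambda)u|\le N^{-a}$ for some regular $\lambda$. For example, one may take any unit vector in the spectral subspace of $[\lambda-N^{-a},\lambda+N^{-a}]$.

Let $\mathcal V_r$ be the set of $N\times r$ matrices over $\F$ with orthonormal columns, with the distance $\|U-U'\|_2$, and let $\Theta$ be Haar distributed on $\mathcal V_r$. Let $\Q_r\subset\mathcal V_r$ be the random set of frames whose columns are almost eigenvectors, possibly with different energies.

\begin{thm}\label{main}
For every $k\ge2$ and $a>0$ there is $b=b(k,a)\in(0,1/4)$ with the following property. Assume Condition A, let $D>0$, and let $n\ge n_0(k,a,T,L,D)$. Then there is an event $\Omega$ with $\PP(\Omega)\ge1-N^{-D}$ such that, for every $1\le r\le N^b$ and every deterministic $1$-Lipschitz function $F:\mathcal V_r\to\R$,
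\begin{equation}\label{mainbound}
\PP\Big(\Omega\cap\big\{|F(U)-\E F(\Theta)|\ge N^{-b}\ \text{for some }U\in\Q_r\big\}\Big)\le\exp(-N^{1-3b}).
\end{equation}
\end{thm}

\begin{cor}\label{coupling}
Under the assumptions of Theorem \ref{main}, let $r\le N^b$ and let $U$ be any random element of $\mathcal V_r$ defined together with $M$. For large $n$, it can be coupled with $\Theta$ so that
$$\E\|U-\Theta\|_2\le2N^{-b}+2\sqrt r\,\PP(U\notin\Q_r).$$
\end{cor}

\begin{cor}\label{page}
Under the assumptions of Theorem \ref{main}, the following hold with probability at least $1-2N^{-D}$, uniformly over all almost eigenvectors $u$ (with regular energies), as $n\to\infty$.

(i) For $1\le|K|\le k/2$, the entropy $\mathcal S_K(u)$ is within $O(N^{-b}\log N)$ of its Haar mean. In particular,
$$\mathcal S_K(u)=\begin{cases}|K|\log n-\frac12+o(1),&|K|=k/2,\\ |K|\log n+o(1),&|K|<k/2.\end{cases}$$

(ii) For $|K|=k/2$, the empirical distribution of the Schmidt coefficients of $u$, multiplied by $N^{1/4}$, converges to the quarter-circle law $\pi^{-1}\sqrt{4-x^2}\,dx$ on $[0,2]$.

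(iii) In a given deterministic orthonormal basis, the empirical distribution of the coordinates of $\sqrt N u$ converges to the standard Gaussian law on $\F$.

The convergence in (ii) and (iii) is in the quadratic Wasserstein distance.
\end{cor}

\begin{rem}\label{remreg}
(i) If $\tau_\al\equiv1$ and $N\le m\le TN$, then every real $\lambda$ is regular, with $L=L(T)$. The results then cover \emph{all} eigenvectors, including those at the soft and hard edges. If $\tau_\al\equiv1$ and $N/T\le m<N$, then every $\lambda\ge\kappa>0$ is regular, with $L=L(T,\kappa)$. For general weights, $\lambda$ is regular in the bulk, that is, when $|f|$ and $1/\Im f$ are bounded on $\lambda+i(0,1]$. These facts are checked in Section 4.

(ii) Some condition on the energy is necessary. If $m<N$, the kernel of $M$ contains a unit vector with a coordinate of size at least $(1-m/N)^{1/2}$.

(iii) The exponent $b$ that we obtain is very small. The theorem does not resolve finer quantities, such as the exact order of the largest Schmidt coefficient. It also does not cover growing $k$.
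\end{rem}

The proof uses the Gaussian vector with covariance $N^{-1}|M-z|^{-2}$, for $z$ near the real axis. We show that on sufficiently delocalized vectors its density, averaged over $M$, exceeds the corresponding density for a Wishart matrix by at most a factor $e^{o(N)}$. The Wishart density is rotation invariant. An atypical almost eigenvector would force the Gaussian vector to be atypical with probability $e^{-o(N)}$, and concentration of Haar measure rules this out.

This is a first moment argument. It is related to the entropy count of \cite{BS} and to Kac--Rice computations such as \cite{Fy}. Uniformity over a whole subspace is modelled on the results of Hayden, Leung and Winter \cite{HLW} for Haar random subspaces. Section 2 contains the preliminary estimates, including the required delocalization. The theorem is proved in Section 3 and the corollaries in Section 4.

\section{Notations and preliminary results}

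We write $|v|$ for the Euclidean norm, and $\|A\|$, $\|A\|_1$ for the operator and trace norms. Constants $C,c>0$ may depend on $k,a,T,L$, and $n$ is always large. Put $\beta=\dim_\R\F$. A standard Gaussian vector over $\F$ has density proportional to $e^{-\beta|\gamma|^2/2}$, so that $\E\gamma\gamma^*=I$.

An event holds \emph{with high probability} (w.h.p.) if, for every $D$, it fails with probability at most $N^{-D}$ for large $n$. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $|\xi|\le N^\varepsilon\zeta$ w.h.p.\ for every $\varepsilon>0$. These bounds are uniform in deterministic parameters.

We shall often average over an auxiliary random set of indices. If an event involving this set holds w.h.p., then by Markov's inequality its conditional failure probability given the $Y_\al$ is w.h.p.\ smaller than any fixed negative power of $N$. All quantities that we average are bounded by a power of $N$, so the exceptional sets can be neglected.

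Put $d=N/n$ and write $Y_\al=x_\al\otimes y_\al$, where $x_\al\in\F^d$ and $y_\al=y_\al^{(k)}$. Let
$$X=(Y_1,\dots,Y_m),\quad \tau=\diag(\tau_\al),\quad G=(M-z)^{-1},\quad g=N^{-1}\Tr G,\quad z=\lambda+i\eta.$$
For $S\subset[m]$, let $X_S$ consist of the columns in $S$, and let $G^S$ be the resolvent of $M$ with these terms removed. For $H\ge0$ and $t\ge0$ we have the standard bounds
\begin{equation}\label{basic}
|1+t\,v^*(H-z)^{-1}v|\ge\frac{\eta}{|z|},\qquad
\big|\Tr(H+tvv^*-z)^{-1}-\Tr(H-z)^{-1}\big|\le\frac1\eta .
\end{equation}
The first follows from $\Im\big(z/(x-z)\big)\ge0$ for $x\ge0$. It remains true with the normalized trace in place of the quadratic form.

The next lemma is a moment version of the variance formulas used in \cite{Ly,DKL,DK}.

\begin{lem}\label{mom}
For $Y=Y_\al$, a deterministic complex matrix $A$ and $p\ge2$,
\begin{equation}\label{momK}
\|N\,Y^*AY-\Tr A\|_{L^p}\le Cp^k\sum_{\emptyset\ne K\subset[k]}\|A_K\|_2\le Cp^k(N/n)^{1/2}\|A\|_2 .
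\end{equation}
The same holds for $x_\al$, with $d$ and $k-1$ in place of $N$ and $k$. For deterministic $A$ and $v$,
\begin{equation}\label{forms}
Y^*AY-N^{-1}\Tr A\prec n^{-1/2}\|A\|,\qquad v^*Y\prec N^{-1/2}|v|.
\end{equation}
Finally, with $Z_\al=x_\al x_\al^*-I/d$, the following event holds w.h.p.:
\begin{equation}\label{Om0}
\Omega_0=\Big\{\|X\|\le\log N,\ \text{ and }\ \Big\|\sum_\al c_\al Z_\al\Big\|_2\le|c|\log N\ \text{ for all }c\in\C^m\Big\}.
\end{equation}
\end{lem}

\begin{proof}
By (\ref{HW}), the map $\mathcal L_i(A)=n\,y^{(i)*}Ay^{(i)}-\Tr A$ has norm at most $Tp$ from the Hilbert--Schmidt space to $L^p$. Such bounds multiply under tensor products. To see this, apply (\ref{HW}) to one factor conditionally on the others, and use
$\|(\sum_j|\xi_j|^2)^{1/2}\|_{L^p}\le(\sum_j\|\xi_j\|_{L^p}^2)^{1/2}$. Now
$$N\,Y^*AY-\Tr A=\sum_{K\neq\emptyset}\Big(\bigotimes_{i\in K}\mathcal L_i\Big)(A_K),\qquad \|A_K\|_2^2\le n^{k-|K|}\|A\|_2^2,$$
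which proves (\ref{momK}). The bounds (\ref{forms}) follow from $\|A\|_2\le\sqrt N\|A\|$ and $\|(vv^*)_K\|_2\le|v|^2$.

For (\ref{Om0}) we use the matrix Chernoff inequality \cite{Tr}. If $0\le B_\al\le I$ are independent $q\times q$ matrices and $\|\sum\E B_\al\|\le\mu$, it gives $\PP(\|\sum B_\al\|\ge t)\le q(e\mu/t)^t$ for $t\ge e\mu$. Take $t=\log^2N$, and apply it to $Y_\al Y_\al^*$ and to the operators $A\mapsto Z_\al\Tr(Z_\al A)$. In both cases $\mu\le C$; in the second case, (\ref{momK}) for $x_\al$ gives $\E|\Tr Z_\al A|^2\le C\|A\|_2^2/N$.
\end{proof}

Let $B^{\off}$ be the off-diagonal part of $B$. Let $\|B\|_{(s)}$ be the largest operator norm of a submatrix of $B$ with at most $s$ rows and at most $s$ columns. Matrices indexed by subsets of $[m]$ are extended by zeros. The following estimate is of restricted isometry type, and its proof by decoupling is of a familiar kind (compare \cite{ALPT}).

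\begin{lem}\label{rip}
For deterministic $A$ and $s\ge1$ we have $\|(X^*AX)^{\off}\|_{(s)}\prec(s/N)^{1/2}\|A\|$. The same holds for any subfamily of the columns and any $A$ independent of this subfamily.
\end{lem}

\begin{proof}
If $\Delta$ is a uniformly random subset of $[m]$, then $(X^*AX)^{\off}=4\,\E_\Delta X_\Delta^*AX_{\Delta^c}$. So it suffices to treat $B=X_\Delta^*AX_{\Delta^c}$ for a fixed $\Delta$.

Call a nonzero vector \emph{simple} if its entries lie in $\{0,\pm1\}$ and at most $s$ of them are nonzero. Let $\Gamma$ be the maximum of $|v^*Bw|/(|v||w|)$ over simple $v,w$. Consider a real unit vector with at most $s$ nonzero entries, whose moduli are $c_1\ge c_2\ge\dots$. It is a combination of normalized simple vectors with coefficients $(c_j-c_{j+1})\sqrt j$. These sum to $\sum_jc_j(\sqrt j-\sqrt{j-1})\le C\sqrt{\log N}$. Hence $\|B\|_{(s)}\le C\Gamma\log N$.

Let $w$ be simple, with $j$ nonzero entries. Call $\al\in\Delta$ exceptional for $w$ if
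$$|Y_\al^*AX_{\Delta^c}w|>N^{\varepsilon-1/2}|AX_{\Delta^c}w|.$$
Given $X_{\Delta^c}$, these events are independent and have probability at most $N^{-D}$, by (\ref{forms}). The probability of at least $j/4$ exceptional indices is thus at most $(mN^{-D})^{j/4}$, while there are at most $(2m)^j$ choices of $w$. So w.h.p.\ every simple $w$ has fewer than $|w|^2/4$ exceptional indices. The same holds with rows and columns exchanged.

Let $v,w$ attain $\Gamma$; by symmetry assume $|v|\ge|w|$. The restriction of $v$ to the exceptional indices has norm at most $|v|/2$. Therefore
$$\Gamma|v||w|\le\tfrac12\Gamma|v||w|+|v|^2N^{\varepsilon-1/2}\|A\|\|X\||w|.$$
Since $|v|\le\sqrt s$ and $\|X\|\prec1$, the bound follows. The last assertion follows by conditioning.
\end{proof}

In the rest of this section we assume
\begin{equation}\label{range}
0<a\le\frac1{60k},\qquad \eta=N^{-a},\qquad |\lambda|\le\log^3N .
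\end{equation}
In particular, $n^{-1/2}\le\eta^{30}$. Let $\widehat M=\widehat X\tau\widehat X^*$ be the Wishart matrix whose columns $\widehat Y_\al$ are independent centered Gaussian vectors over $\F$ with covariance $I/N$. Put $\ell(z)=\E\log|\det(\widehat M-z)|$.

\begin{lem}\label{weak}
(i) $g-f\prec\eta^{24}$.

(ii) W.h.p., $\log|\det(M-z)|\le\ell(z)+\eta N/2$.

(iii) If $r\le\eta^{-1}$ and $z_1,\dots,z_r$ satisfy (\ref{range}), then
$$\E\prod_j|\det(\widehat M-z_j)|^{-\beta}\le\exp\Big(-\beta\sum_j\ell(z_j)+\eta N\Big).$$
\end{lem}

\begin{proof}
(i) By (\ref{basic}) and (\ref{forms}), $q_\al:=Y_\al^*G^{\{\al\}}Y_\al=g+O_\prec(\eta^{29})$. The rank one formula gives
$$1+zg=\frac1N\sum_\al\frac{\tau_\al q_\al}{1+\tau_\al q_\al}=\frac1N\sum_\al\frac{\tau_\al g}{1+\tau_\al g}+O_\prec(\eta^{27}).$$
Also $1/g\prec1/\eta$, because $\Im g\ge\eta/(\|M\|+|z|)^2$. Thus $g$ solves (\ref{f}) at a point $z'=z+O_\prec(\eta^{26})$. W.h.p.\ $\Im z'\ge\eta/2$. Then $g=f(z')$ by uniqueness, and $|f(z')-f(z)|\le2\eta^{-2}|z'-z|$.

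(ii) Adding $\tau_\al vv^*$ to $H\ge0$ changes $\log|\det(H-z)|$ by $\log|1+\tau_\al v^*(H-z)^{-1}v|$. For a unit vector $v$ this is $O(\log N)$, by (\ref{basic}). The bounded differences inequality shows that $\log|\det(M-z)|$ is within $O_\prec(\sqrt N)$ of its mean.

Now replace the $Y_\al$ by the $\widehat Y_\al$ one at a time. For either choice of $v$, the expected increment differs from $\E\log|1+\tau_\al N^{-1}\Tr(H-z)^{-1}|$ by at most $C|z|\eta^{-2}n^{-1/2}$. This follows from (\ref{basic}), (\ref{momK}) and the Gaussian variance formula. So the mean is $\ell(z)+o(\eta N)$.

(iii) As a function of $\sqrt N\widehat X$, the gradient of $\log|\det(\widehat M-z)|$ has squared norm at most
$$4N^{-1}\|(\widehat M-z)^{-1}\widehat X\tau\|_2^2\le4T\sup_{x\ge0}\frac{x}{|x-z|^2}\le\eta^{-3}.$$
By Gaussian concentration the expectation in (iii) is at most $\exp(-\beta\sum_j\ell(z_j)+Cr^2\eta^{-3})$.
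\end{proof}

We need two resolvent bounds that are uniform over exponentially many test vectors. Both are obtained by removing a small random block of columns and averaging over the block. For regular $\lambda$ put $R=(1+f\tau)^{-1}=\diag(R_\al)$. Since $R=1-\tau fR$, condition (\ref{reg}) gives
\begin{equation}\label{R}
\|fR\|\le L,\qquad\|R\|\le1+TL .
\end{equation}

\begin{lem}\label{sparse}
Let $\lambda$ be regular and $s=\eta^{30}N$. Then w.h.p., for all $J\subset[m]$ with $|J|\le s$,
$$\|X_J^*G\|\le C\eta^{-1/2},\qquad |f|\,\|X_J^*G\|\le C\eta^{-3/4}.$$
\end{lem}

\begin{proof}
Let $t=\eta^{10}$. Let $S$ contain each index of $[m]$ independently with probability $t$, independently of $X$. Then $|S|\le2TtN$ w.h.p. Put $\Xi=X_S^*G^SX_S-f$, and restrict $\tau$ and $R$ to $S$ where needed.

Given $S$, the matrix $G^S$ is independent of $X_S$. It has norm at most $\eta^{-1}$, and its normalized trace is within $|S|/(N\eta)$ of $g$. Hence (\ref{forms}) and Lemmas \ref{rip} and \ref{weak}(i) give
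\begin{equation}\label{Xi}
\|\Xi\|\prec\eta^4,\qquad\|\Xi^{\off}\|_{(s)}\prec\eta^{14}.
\end{equation}
The identity $G^S-G=G^SX_S\tau X_S^*G$ implies
\begin{equation}\label{block}
X_S^*G=RX_S^*G^S-R\,\Xi\,\tau X_S^*G .
\end{equation}
So $B_S=X_S^*GX_S$ satisfies $B_S-fR=R\Xi R-R\Xi\tau(B_S-fR)$. Iterating, we get in operator norm
\begin{equation}\label{exp}
B_S=fR+R\Xi R-R\,(\Xi\tau R\Xi)\,R+O_\prec(\eta^{12}).
\end{equation}

For $\al\ne\al'$, the $(\al,\al')$ entry of $\Xi\tau R\Xi$ is $\sum_{j\in S}\Xi_{\al j}\tau_jR_j\Xi_{j\al'}$. The terms with $j\in\{\al,\al'\}$ form products of $\Xi^{\off}$ with diagonal matrices of norm $O_\prec(1)$. The remaining terms form the matrix
$$8\,\E_\Delta(X_\Delta^*A_\Delta X_\Delta)^{\off},\qquad A_\Delta=G^SX_{S\setminus\Delta}\,\tau R\,X_{S\setminus\Delta}^*G^S,$$
where $\Delta$ is a uniformly random subset of $S$. Given $S$ and $\Delta$, the matrix $A_\Delta$ is independent of $X_\Delta$, and $\|A_\Delta\|\prec\eta^{-2}$. By Lemma \ref{rip}, this part has $\|\cdot\|_{(s)}$-norm $O_\prec(\eta^{13})$. Together with (\ref{Xi}) and (\ref{exp}), this gives $\|B_S^{\off}\|_{(s)}\prec\eta^{12}$.

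Let $v,w$ be unit vectors with at most $s$ nonzero entries. They may depend on $X$. Writing $v_S,w_S$ for their restrictions to $S$, we have
$$v^*(X^*GX)^{\off}w=t^{-2}\,\E_S\,v_S^*B_S^{\off}w_S,\qquad\E_S|v_S||w_S|\le t .$$
Hence $\|(X^*GX)^{\off}\|_{(s)}\prec t^{-1}\eta^{12}=\eta^2$. The diagonal entries of $X^*GX$ are $q_\al/(1+\tau_\al q_\al)=fR_\al+O_\prec(\eta^{24})$. So w.h.p.\ $\|X^*GX-fR\|_{(s)}\le\eta$.

Finally, $GG^*=\eta^{-1}\Im G$ and $\Im(fR_\al)=|R_\al|^2\Im f$. Therefore
$$\|X_J^*G\|^2\le\eta^{-1}|f|\,\|R\|^2+1,$$
and both claims follow from (\ref{reg}) and (\ref{R}).
\end{proof}

For $w\in\F^N$, let $\|w\|_*$ be the maximum of $|(v_1\otimes v_2)^*w|$ over all splittings of the $k$ factors into two nonempty groups, and over unit vectors $v_1,v_2$ in the corresponding spaces. For a unit vector this is its largest Schmidt coefficient. Products of $1/4$-nets give a deterministic set $\mathcal N$ of unit vectors with
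\begin{equation}\label{net}
|\mathcal N|\le e^{Cd},\qquad\|w\|_*\le2\max_{v\in\mathcal N}|v^*w|.
\end{equation}

\begin{lem}\label{product}
If $\lambda$ is regular, then $\max_{v\in\mathcal N}|v^*Gv|\prec\eta^{-3/4}$.
\end{lem}

\begin{proof}
Let $S$, $t$ and $\Xi$ be as in the previous proof. For $v\in\mathcal N$ put
$$J=\{\al:|v^*Y_\al|>\eta^{-1}N^{-1/2}\},\qquad J'=\{\al\in S:|Y_\al^*G^Sv|>\eta^{-2}N^{-1/2}\}.$$
By (\ref{forms}) and independence (conditional on $S$ and $G^S$ in the case of $J'$), each of these sets has more than $d$ elements with probability at most $(mN^{-D})^d$. So w.h.p.\ $|J|,|J'|\le d\le\eta^{30}N$ for all $v\in\mathcal N$. All estimates below also hold for all $v\in\mathcal N$ at once.

Write
\begin{equation}\label{split}
1+z\,v^*Gv=\sum_\al\tau_\al(v^*Y_\al)(Y_\al^*Gv)=\sigma_1+\sigma_2,
\end{equation}
where $\sigma_1$ is the sum over $J$. Then $|\sigma_1|\le T\|X\|\|X_J^*G\|$, so $f\sigma_1\prec\eta^{-3/4}$ by Lemma \ref{sparse}.

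The sum $\sigma_2$ is $t^{-1}\E_S$ of the sum over $S\setminus J$. Substitute (\ref{block}) into the latter. Since $\E_S|X_S^*v||X_S^*Gv|\le t\|X\|^2/\eta$, the term containing $\Xi$ contributes $O_\prec(\eta^3)$. Thus
\begin{equation}\label{sigma2}
\sigma_2=t^{-1}\E_S\sum_{\al\in S\setminus J}\tau_\al R_\al(v^*Y_\al)(Y_\al^*G^Sv)+O_\prec(\eta^3).
\end{equation}
By the Cauchy--Schwarz inequality, the indices in $J'\setminus J$ contribute at most $Cn^{-1/2}\eta^{-2}\|X\|$ to the inner sum.

Now condition on $S$ and on the columns outside $S$. The summands, multiplied by the indicators of $\al\notin J\cup J'$, are independent and bounded by $C\eta^{-3}/N$. Their means are $N^{-1}\tau_\al R_\al\,v^*G^Sv+O(N^{-10})$. By Hoeffding's inequality, their sum deviates from its mean by more than $n^{-1/2}\eta^{-4}$ with probability at most $4\exp(-cd\eta^{-2})$. This allows a union bound over $\mathcal N$. The inner sum in (\ref{sigma2}) is therefore
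$$\kappa_S\,v^*G^Sv+O_\prec(\eta^{26}),\qquad\kappa_S=\frac1N\sum_{\al\in S}\tau_\al R_\al .$$
Here $|\kappa_S|\le Ct$ w.h.p., and $\E_S\kappa_S=t(z+1/f)$ by (\ref{f}). Moreover,
$$\E_S|v^*(G^S-G)v|\le T\eta^{-1}\|X\|\,\E_S|X_S^*Gv|\prec\sqrt t\,\eta^{-2}=\eta^3 .$$
It follows that $\sigma_2=(z+1/f)\,v^*Gv+O_\prec(\eta^3)$. Substituting in (\ref{split}), we obtain
$$v^*Gv=f\big(1-\sigma_1+O_\prec(\eta^3)\big)\prec\eta^{-3/4}.\qedhere$$
\end{proof}

Let $\mathcal G_\eta$ be a maximal $\eta$-separated set of regular energies in $[-\log^3N,\log^3N]$. It has at most $N$ points. On $\Omega_0$ we have $\|M\|\le T\log^2N$. So on this event, for each almost eigenvector $u$,
\begin{equation}\label{grid}
|(M-z)u|\le3\eta\quad\text{for some }z\in\mathcal G_\eta+i\eta .
\end{equation}

\begin{lem}\label{deloc}
For $0<a\le1/(60k)$,
$$\sup_{u\in\Q_1}\|u\|_*\prec N^{-a/8},\qquad\sup_{u\in\Q_1}\ \max_{|J|\le N^{1-30a}}|X_J^*u|\prec N^{-a/2}.$$
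\end{lem}

\begin{proof}
Take $z$ from (\ref{grid}) and write $u=G(M-z)u$. Then
$$|v^*u|\le3\eta|G^*v|=3(\eta\,\Im\,v^*Gv)^{1/2},\qquad|X_J^*u|\le3\eta\|X_J^*G\|.$$
Apply Lemmas \ref{sparse} and \ref{product} at all points of $\mathcal G_\eta+i\eta$, and use (\ref{net}).
\end{proof}

\section{Proof of Theorem \ref{main}}

Decreasing $a$ enlarges $\Q_r$, so we may assume $a\le1/(60k)$. From now on $\eta$ denotes a coarser scale than $N^{-a}$. Define $\delta,\eta,b,s$ by
\begin{equation}\label{par}
\delta=N^{-a/(400k)},\qquad\eta=\delta^{1/12},\qquad N^{-b}=\eta^{1/24},\qquad s=\delta^{30}N .
\end{equation}
Thus $r\le\eta^{-1/24}$, $N^{-a/8}=\delta^{50k}$, and $n^{-1}\le\delta^{24000k}$.

Let $\Omega$ be the part of $\Omega_0$ on which
\begin{equation}\label{Om}
\begin{aligned}
&\|u\|_*\le\delta^{45k},\qquad\max_{|J|\le s}|X_J^*u|\le\delta^{1/3}&&\text{for all }u\in\Q_1,\\
&|g(z)-f(z)|\le1,\qquad\log|\det(M-z)|\le\ell(z)+\eta N/2&&\text{for all }z\in\mathcal G_\eta+i\eta .
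\end{aligned}
\end{equation}
It holds w.h.p., by Lemma \ref{deloc} with the exponents $a$ and $a/(400k)$, and by Lemma \ref{weak} at the scale $\eta$. It does not depend on $r$ or $F$.

We shall use two conditions on a frame $U\in\mathcal V_r$. The first is deterministic, and the second involves $X$:
\begin{align}
&\|u\|_*\le\delta^{40k}\quad\text{for every unit vector $u$ in the range of }U,\label{F1}\\
&\|X_J^*U\|_2^2\le\delta^{1/2}\quad\text{for all }|J|\le s.\label{F2}
\end{align}

Fix $z_j=\lambda_j+i\eta\in\mathcal G_\eta+i\eta$ for $j\le r$, and put $\Lambda=\diag(\lambda_j)$. For $W=(w_1,\dots,w_r)\in\F^{N\times r}$ let
$$H_M(W)=\sum_j|(M-z_j)w_j|^2=\|MW-W\Lambda\|_2^2+\eta^2\|W\|_2^2 .$$
Given $M$, let $\mu_M$ be the law of a matrix with independent centered Gaussian columns of covariances $N^{-1}|M-z_j|^{-2}$. With $c_{N,r}=(\beta N/2\pi)^{\beta Nr/2}$,
\begin{equation}\label{mu}
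\mu_M(dW)=c_{N,r}\prod_j|\det(M-z_j)|^\beta\;e^{-\beta NH_M(W)/2}\,dW .
\end{equation}
The main step is to compare the exponential in (\ref{mu}) with its Wishart counterpart.

\begin{lem}\label{compare}
Let $W=UA$ be deterministic, where $U\in\mathcal V_r$ satisfies (\ref{F1}) and $A$ is an $r\times r$ matrix with $0<A\le\eta^{-1}$. Then
$$\E\big[e^{-\beta NH_M(W)/2};\ \Omega_0\text{ and (\ref{F2}) hold}\big]\le e^{\eta N}\,\E\,e^{-\beta NH_{\widehat M}(W)/2}+e^{-N/\delta}.$$
\end{lem}

\begin{proof}
\emph{Step 1: the first $k-1$ factors.} Let $U_\al=(x_\al^*\otimes I_n)U$, an $n\times r$ matrix, and let $\Sigma_\al=d\,U_\al^*U_\al$. If $c\in\F^r$ is a unit vector and $u=Uc$, then
$$c^*\Sigma_\al c=d\,x_\al^*\rho_{[k-1]}(u)x_\al .$$
For $\emptyset\ne K\subset[k-1]$ we have $\|\rho_K(u)\|_2\le\|u\|_*\le\delta^{40k}$. By (\ref{momK}) and polarization, $\|\Sigma_\al-I\|_2$ has $L^p$-norm at most $Crp^k\delta^{40k}$. Taking $p=\delta^{-32}$ gives $\PP(\|\Sigma_\al-I\|_2>\delta)\le e^{-p}$. So the set $J_0=\{\al:\|\Sigma_\al-I\|_2>\delta\}$ satisfies
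$$\PP(|J_0|>s)\le(me^{-p})^s\le e^{-N/\delta}.$$
This accounts for the last term in the lemma. From now on we condition on values of the $x_\al$ for which $|J_0|\le s$ and the second bound in (\ref{Om0}) holds.

\emph{Step 2: a Gaussian last factor.} Take independent radii $\chi_\al$ such that $\widetilde y_\al=\chi_\al y_\al$ is Gaussian with covariance $I/n$. Define $\widetilde M$ by (\ref{M}) with $\widetilde Y_\al=x_\al\otimes\widetilde y_\al$. The vectors
$$\xi_\al=\sqrt N\,U^*\widetilde Y_\al=\sqrt N\,U_\al^*\widetilde y_\al\in\F^r$$
are independent centered Gaussians with covariances $\Sigma_\al$.

The event $\max_\al|\chi_\al^2-1|\le n^{-1/3}$ is independent of $X$ and has probability at least $1/2$. Suppose that it holds together with $\Omega_0$ and (\ref{F2}). Then $\|\widetilde M-M\|\le Tn^{-1/3}\log^2N$, so $|H_{\widetilde M}(W)-H_M(W)|\le\eta^2$. Also, $\xi=(\xi_\al)$ belongs to the set $\mathcal E$ defined by
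\begin{equation}\label{calE}
\frac1N\sum_\al|\xi_\al|^2\le\eta^{-1},\qquad\frac1N\sum_{\al\in J}|\xi_\al|^2\le2\delta^{1/2}\quad\text{for all }|J|\le s .
\end{equation}
Hence the conditional expectation that we have to bound is at most
\begin{equation}\label{step2}
2e^{\eta^2N}\,\E\big[e^{-\beta NH_{\widetilde M}(W)/2};\ \xi\in\mathcal E\big].
\end{equation}

\emph{Step 3: integration with $\xi$ fixed.} Put $Q_i(\xi)=N^{-1}\sum_\al\tau_\al^i\xi_\al\xi_\al^*$ for $i=1,2$, and
$$\Phi(\xi)=\|Q_1A-A\Lambda\|_2^2+\eta^2\|A\|_2^2+\log\det(I+AQ_2A).$$
Since $U^*\widetilde MU=Q_1$,
\begin{equation}\label{Hsplit}
H_{\widetilde M}(W)=\|Q_1A-A\Lambda\|_2^2+\eta^2\|A\|_2^2+\|(I-UU^*)\widetilde MW\|_2^2 .
\end{equation}
Let $\Pi_\al$ be the projection onto the range of $U_\al$; its rank is at most $r$. Fixing $\xi_\al$ fixes $\Pi_\al\widetilde y_\al$ and does not change the law of $(I-\Pi_\al)\widetilde y_\al$. So, given $\xi$, the matrix $\sqrt N\widetilde MW=\sum_\al\tau_\al\widetilde Y_\al(A\xi_\al)^*$ is Gaussian, and its centered part is annihilated by $U^*$. Its covariance is
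$$\mathcal C=\frac1n\sum_\al\tau_\al^2\;x_\al x_\al^*\otimes(I_n-\Pi_\al)\otimes A\xi_\al\xi_\al^*A,$$
where the last factor acts on $N\times r$ matrices by right multiplication. A Gaussian vector $\zeta$ over $\F$ with covariance $\mathcal C$ and arbitrary mean satisfies
\begin{equation}\label{gauss}
\E e^{-\beta|\zeta|^2/2}\le\det(I+\mathcal C)^{-\beta/2},
\end{equation}
with equality if the mean is zero.

We bound the determinant from below for $\xi\in\mathcal E$. On positive semidefinite matrices, $\log\det(I+\cdot)$ is increasing and $1$-Lipschitz in the trace norm. The set $J_1=\{\al:|\xi_\al|^2>\delta^{-31}\}$ has at most $s$ elements, by (\ref{calE}). We modify $\mathcal C$ four times.
\begin{enumerate}
\item Delete the terms with $\al\in J_1$. This can only decrease the determinant.
\item Replace $I_n-\Pi_\al$ by $I_n$. The change has trace norm at most $CNr\eta^{-3}/n$.
\item Replace $x_\al x_\al^*$ by $I/d$. Apply (\ref{Om0}) to each entry of the last tensor factor. The change has Hilbert--Schmidt norm at most
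$$Cn^{-1/2}\log N\Big(\sum_{\al\notin J_1}|A\xi_\al|^4\Big)^{1/2}.$$
As the dimension is $Nr$, its trace norm is at most $CN\sqrt{r/n}\,\eta^{-2}\delta^{-31}\log N$.
\item Add $N^{-1}\sum_{\al\in J_1}\tau_\al^2\,I_N\otimes A\xi_\al\xi_\al^*A$. By (\ref{calE}), its trace norm is at most $CN\eta^{-2}\delta^{1/2}$.
\end{enumerate}
The resulting matrix is $I_N\otimes AQ_2A$, and by (\ref{par}) the errors add up to at most $\eta^2N$. With (\ref{Hsplit}) and (\ref{gauss}) this gives
\begin{equation}\label{step3}
\E\big[e^{-\beta NH_{\widetilde M}(W)/2}\,\big|\,\xi\big]\le e^{\eta^2N}e^{-\beta N\Phi(\xi)/2},\qquad\xi\in\mathcal E .
\end{equation}

For $\widehat M$ the same computation is exact. The vectors $\gamma_\al=\sqrt N\,U^*\widehat Y_\al$ are independent standard Gaussians in $\F^r$. Given them, $\sqrt N(I-UU^*)\widehat MW$ is centered with covariance $(I-UU^*)\otimes AQ_2(\gamma)A$. Since $N-r\le N$, we get
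\begin{equation}\label{wish}
\E\,e^{-\beta NH_{\widehat M}(W)/2}\ge\E\,e^{-\beta N\Phi(\gamma)/2}.
\end{equation}

\emph{Step 4: coupling of $\xi$ and $\gamma$.} Put $\gamma_\al=\Sigma_\al^{-1/2}\xi_\al$ for $\al\notin J_0$, and take new independent standard Gaussians for $\al\in J_0$. This family has the law required in (\ref{wish}). For $\al\notin J_0$ we have $\|\gamma_\al\gamma_\al^*-\xi_\al\xi_\al^*\|_1\le3\delta|\xi_\al|^2$.

The event $\sum_{\al\in J_0}|\gamma_\al|^2\le2rs$ is independent of $\xi$ and has probability at least $1/2$. On this event, for $\xi\in\mathcal E$,
$$\|Q_i(\gamma)-Q_i(\xi)\|_1\le C(\delta\eta^{-1}+\delta^{1/2}+r\delta^{30})\le C\eta^6,\qquad i=1,2 .$$
Since $\|A\|\le\eta^{-1}$ and $\|Q_1(\xi)A-A\Lambda\|_2\le C\eta^{-2}$, it follows that $|\Phi(\gamma)-\Phi(\xi)|\le C\eta^3\le\eta^2$. Hence
$$\E\big[e^{-\beta N\Phi(\xi)/2};\ \xi\in\mathcal E\big]\le2e^{\eta^2N}\,\E\,e^{-\beta N\Phi(\gamma)/2}.$$
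Combine this with (\ref{step2}), (\ref{step3}) and (\ref{wish}). As $4e^{3\eta^2N}\le e^{\eta N}$, the lemma follows.
\end{proof}

Now put
$$\mathcal B=\{U\in\mathcal V_r:|F(U)-\E F(\Theta)|\ge N^{-b}/2\}.$$
A $1$-Lipschitz function on $SO(N)$ or $SU(N)$ deviates from its Haar mean by $x$ with probability at most $2e^{-cNx^2}$ \cite[Chapter 5]{Me}. Hence
\begin{equation}\label{haar}
\PP(\Theta\in\mathcal B)\le2\exp(-cN^{1-2b}).
\end{equation}
Let $\mathcal W$ be the set of matrices $W=UA$ such that $0<A\le\eta^{-1}$ and $U\in\mathcal B$ satisfies (\ref{F1}) and (\ref{F2}). We bound $\mu_M(\mathcal W)$ from above on average, and from below when an atypical frame exists.

\medskip\noindent
\emph{Upper bound.} The measure $c_{N,r}\,\E e^{-\beta NH_{\widehat M}(W)/2}\,dW$ is invariant under left multiplication by orthogonal, respectively unitary, matrices. So after normalization the polar factor $U$ of $W$ is Haar distributed. By (\ref{mu}) for $\widehat M$, the total mass of this measure is $\E\prod_j|\det(\widehat M-z_j)|^{-\beta}$.

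Bound the determinants in (\ref{mu}) by (\ref{Om}), integrate Lemma \ref{compare} over $W$, and apply Lemma \ref{weak}(iii). This gives
\begin{equation}\label{upper}
\E\big[\mu_M(\mathcal W);\,\Omega\big]\le e^{3r\eta N}\,\PP(\Theta\in\mathcal B)+e^{-N}.
\end{equation}
For the last term we used $\ell(z_j)\le N\log N$, which follows from Jensen's inequality. It shows that the determinants, $c_{N,r}$ and the volume of $\{\|W\|\le\eta^{-1}\}$ together contribute at most $e^{CNr\log N}$, which is absorbed by $e^{-N/\delta}$.

\medskip\noindent
\emph{Lower bound.} Fix an outcome in $\Omega$ for which some $U^0\in\Q_r$ has $|F(U^0)-\E F(\Theta)|\ge N^{-b}$. Since $N^{-a}\le\eta$, by (\ref{grid}) we can choose $z_1,\dots,z_r\in\mathcal G_\eta+i\eta$ with $H_M(U^0)\le9r\eta^2$.

Let $W^0$ have the corresponding law $\mu_M$. By (\ref{reg}) and (\ref{Om}), its columns satisfy
$$\E|w_j^0|^2=\eta^{-1}\Im g(z_j)\le2L\eta^{-3/2}.$$
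Their covariances have norm at most $\eta^{-2}/N$. Use Markov's inequality, Gaussian tail bounds and (\ref{net}). With $\mu_M$-probability at least $1/2$, for all $j$ and $\al$,
\begin{equation}\label{wave}
\|W^0\|_2^2\le8Lr\eta^{-3/2},\qquad\|w_j^0\|_*\le\frac{C}{\eta\sqrt n},\qquad|Y_\al^*w_j^0|\le\frac{\log N}{\eta\sqrt N}.
\end{equation}

Put $h=\eta^{-7/8}$ and $W=W^0+hU^0$. We claim that (\ref{wave}) implies $W\in\mathcal W$. First,
$$\|W/h-U^0\|_2\le C\sqrt r\,\eta^{1/8}\le N^{-b}/4 .$$
So the polar decomposition $W=UA$ has $h/2\le A\le2h\le\eta^{-1}$. The polar factor is the point of $\mathcal V_r$ nearest to $W/h$. Hence $\|U-U^0\|_2\le N^{-b}/2$, and $U\in\mathcal B$.

Next, $U=(W/h)(hA^{-1})$ with $\|hA^{-1}\|\le2$. By (\ref{Om}) and (\ref{wave}), every unit vector $u$ in the range of $U$ and every $J$ with $|J|\le s$ satisfy
\begin{align*}
\|u\|_*&\le2\sqrt r\,\big(\delta^{45k}+C\eta^{-1}n^{-1/2}\big)\le\delta^{40k},\\
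\|X_J^*U\|_2&\le2\sqrt r\,\big(\delta^{1/3}+\delta^{15}\eta^{-1}\log N\big)\le\delta^{1/4}.
\end{align*}
These are (\ref{F1}) and (\ref{F2}), so the claim is proved.

Let $\mu'$ be the translate of $\mu_M$ by $hU^0$. We have shown that $\mu'(\mathcal W)\ge1/2$. By the Gaussian shift formula,
$$\int\Big(\frac{d\mu'}{d\mu_M}\Big)^2d\mu_M=\exp\big(\beta Nh^2H_M(U^0)\big)\le\exp(18r\eta^{1/4}N).$$
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{lower}
\mu_M(\mathcal W)\ge\tfrac14\exp(-18r\eta^{1/4}N).
\end{equation}

\medskip
Thus the event in (\ref{mainbound}) implies (\ref{lower}) for one of at most $N^r$ deterministic tuples $(z_1,\dots,z_r)$. By Markov's inequality, (\ref{haar}) and (\ref{upper}), its probability is at most
$$4N^r\exp(18r\eta^{1/4}N)\Big(2\exp\big(3r\eta N-cN^{1-2b}\big)+e^{-N}\Big).$$
Since $r\eta^{1/4}\le N^{-5b}$, this is at most $\exp(-N^{1-3b})$ for large $n$. \qed

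\section{Proofs of the corollaries and of Remark \ref{remreg}}

\begin{proof}[Proof of Corollary \ref{coupling}]
The diameter of $\mathcal V_r$ is $2\sqrt r$. By Theorem \ref{main} with $D=2$, every $1$-Lipschitz $F$ satisfies
$$|\E F(U)-\E F(\Theta)|\le N^{-b}+2\sqrt r\,\big(\PP(U\notin\Q_r)+2N^{-2}\big).$$
The Kantorovich--Rubinstein duality gives the coupling.
\end{proof}

\begin{proof}[Proof of Corollary \ref{page}]
We apply Theorem \ref{main} with $r=1$ to a bounded number of functions. The entropy $\mathcal S_K$ is $C\log N$-Lipschitz on the unit sphere \cite[Lemma III.2]{HLW}. The Wasserstein distance in (ii) is a $1$-Lipschitz function of $u$, by the Hoffman--Wielandt inequality for singular values. The distance in (iii) is $1$-Lipschitz as well, as one sees by matching coordinates.

It remains to identify the Haar means. Write $\Theta=\gamma/|\gamma|$, with $\gamma$ standard Gaussian. Then $n^{|K|}\rho_K(\Theta)$ is a normalized Wishart matrix. Let $\nu$ be the empirical law of its eigenvalues. By the Marchenko--Pastur theorem, $\nu$ converges in probability to $(2\pi)^{-1}\sqrt{(4-x)/x}\,dx$ if $|K|=k/2$, and to the point mass at $1$ if $|K|<k/2$. Its first moment is $1$ and its expected second moment is bounded. Now
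$$\mathcal S_K(\Theta)=|K|\log n-\int x\log x\,d\nu ,$$
and the integrals of $x\log x$ against the two limits are $1/2$ and $0$. This proves (i).

The empirical measures in (ii) and (iii), evaluated at $\Theta$, converge weakly in probability to the stated laws. Their second moments equal $1$, as do those of the limits. So the Wasserstein distances are bounded and tend to zero in probability, and hence in mean.
\end{proof}

\begin{proof}[Proof of Remark \ref{remreg}]
(i) Let $\tau_\al\equiv1$ and $c_N=m/N$. The imaginary part of (\ref{f}) reads
$$\eta=\Im f\,\big(|f|^{-2}-c_N|1+f|^{-2}\big).$$
Hence $|f|\le c_N^{-1/2}|1+f|$, which is the second condition in (\ref{reg}). Then (\ref{f}) gives $|zf|\le1+\sqrt{c_N}$, which settles the case $\lambda\ge\kappa$.

If $1\le c_N\le T$, the Marchenko--Pastur law has no atom and its density is at most $Cx^{-1/2}$. By scaling,
$$|f(z)|\le C\eta^{-1/2}\sup_{\lambda'\in\R}\int_0^\infty\frac{dx}{\sqrt x\,|x-\lambda'-i|}\le C\eta^{-1/2}.$$
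The supremum is finite by H\"older's inequality with exponents $3$ and $3/2$ on $\{x>1\}$.

For general weights, use $|1+\tau_\al f|/|f|=|\tau_\al+1/f|\ge\Im f/|f|^2$.

(ii) The projection $P$ onto the kernel has trace at least $N-m$. So $P_{jj}\ge1-m/N$ for some $j$, and $Pe_j/|Pe_j|$ is the required vector.
\end{proof}

\end{document}
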